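# The Price of Exact Distributed Supervisory Control under Communication Delays: A Cubic Law for a Buffered Production Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Hou and Li, the supervisors of a timed discrete-event system exchange event names, without time stamps, over channels with bounded nondeterministic delays. They must achieve a language exactly, whatever the delays turn out to be. This paper determines how much behavior must be given up to meet this requirement in a line where $m$ machines fill a buffer of size $B$ and a robot empties it. Suppose that the reports of machine $i$ have delay bound $N_i\ge1$ and reach the robot without loss, and that $B$ is at least a large constant times $m\max_iN_i$. Then the least possible loss in the exponential growth rate of the number of permitted production patterns is, up to absolute constant factors,
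$$\big(N_1^{1/4}+\dots+N_m^{1/4}\big)^4\big/B^3 .$$
The lower bound holds for every communication topology and for supervisors with infinite memory. The upper bound uses one-way channels and $O(\log B)$ bits of memory per machine. For fixed delay bounds and large $B/m$, the production lost under uniformly random demand obeys the same cubic law.

## I. Introduction

Supervisory control of discrete-event systems (DESs) originates in [1] and was extended to timed systems in [2]. When several supervisors communicate over a network, delays limit what they can enforce [3]. Hou and Li [4] considered independent timed subsystems whose supervisors forward event occurrences over delayed and lossy channels. They asked for supervisors that achieve a specification *exactly*: the permitted plant strings must not depend on when the messages arrive. They constructed such supervisors under network controllability, network joint observability and a closure condition.

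Related requirements appear in deterministic networked control [5], where a specification that fails the conditions is replaced by a sublanguage or superlanguage, and in delay-robustness [6], where tolerable delay bounds are computed. We are not aware of any earlier quantitative bound on the behavior that must be sacrificed for exactness.

Two known techniques remove the effect of unknown delays without time stamps. A zero-error timing code lets the receiver recover every sending time. Kovačević and Popovski [7] found the optimal such codes, which lose a constant amount of entropy per tick. A sparse time base, due to Kopetz [8], silences the sender during periodic guard intervals. For one machine with delay bound $N$ and buffer size $B$, it loses an amount of order $N/B$.

This paper finds the optimal order for a buffered production line. Its contributions are the following.

1. Every exactly achievable sublanguage loses at least a constant times $(\sum_iN_i^{1/4})^4/B^3$, provided that $B\ge m\max_iN_i$ (Theorem 1). No synthesis method for the problem of [4] can do better on this line.
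2. When $B$ is larger by a constant factor, finite-state supervisors match this bound over lossless channels to the robot (Theorem 2). For one machine, this improves $N/B$ to $N/B^3$.
3. The loss vanishes over such channels if exactness is dropped or each report carries one extra bit, provided that $B\ge3\sum_iN_i$ (Proposition 2).

Several ingredients are known. That a decision must be constant along chains of indistinguishable runs is the common-knowledge argument of [9]; see also [10]. Proposition 1 is analogous to the rectangle property of communication protocols [11]. The packing step in the lower bound is a standard volume argument, and a related extremal problem on the discrete torus is solved in [12]. The new steps are the reduction of production patterns to such a packing problem and the multiscale supervisors that match it.

Section II recalls the framework. Section III models the line. Section IV presents the bounds, and Section V concludes. Proofs are in the Appendix.

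## II. Preliminaries

We follow [4]. The plant is $G=G_1\|\cdots\|G_n$, where the $G_i$ are finite deterministic automata that share only the event $tick$. Its generated and marked languages are $\mathcal L(G)$ and $\mathcal L_m(G)$, and $\overline M$ is the prefix closure of $M$. *Slot* $t$ of a string begins after the $(t-1)$th $tick$ and ends with the $t$th. *Time* $t$ is the end of slot $t$.

Supervisor $i$ immediately sees $tick$ and the observable events of $G_i$. A channel $\mathbf{CH}_{ij}$ carries a report of each occurrence of certain of these events to supervisor $j$. A report consists of the event name only. Channels are FIFO. A report created in slot $t$ is delivered before the $tick$ that ends slot $t+N_{ij}$, unless its event is declared lossy and it is lost first.

The communication automaton $\tilde G$ generates all interleavings of plant events, deliveries and losses that obey these rules. The map $\psi$ erases deliveries and losses, and we call $\mu\in\mathcal L(\tilde G)$ a *lift* of $\psi(\mu)$.

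Each supervisor maps its observed sequence to a set of enabled events. Deliveries and losses cannot be disabled. A tuple $\gamma$ of supervisors is *admissible* if it never disables an uncontrollable event, and disables a possible $tick$ only when an enforceable event is available. Its closed-loop language is $\mathcal L(\tilde G,\gamma)$.

**Definition 1.** A nonempty language $M$ with $M=\overline M\cap\mathcal L_m(G)$ is *achievable* if some admissible $\gamma$ satisfies
$$\mathcal L(\tilde G,\gamma)=\{\mu\in\mathcal L(\tilde G):\psi(\mu)\in\overline M\}.\tag{1}$$

When $M$ is marked by a nonblocking subautomaton of $G$, this is Problem 1 of [4]. We also allow nonregular $M$.

## III. Modeling the Production Line

### A. Plant and specification

Let $n=m+1$. Subsystems $1,\dots,m$ are machines and subsystem $n$ is a robot. In each slot, machine $i$ may put one part into the buffer (event $a_i$). In each slot, the robot executes exactly one of $b_0,\dots,b_m$, where $b_r$ removes $r$ parts.

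Formally, each subsystem has states $(v,e)\in\mathbb Z_{B+m+1}\times\{0,1\}$ and starts at $(0,0)$. The states with $e=0$ are marked. The transitions are
$$\text{machine } i:\quad (v,0)\xrightarrow{a_i}(v+1,1),\qquad (v,e)\xrightarrow{tick}(v,0);$$
$$\text{robot}:\quad (v,0)\xrightarrow{b_r}(v+r,1),\qquad (v,1)\xrightarrow{tick}(v,0).$$
The subautomaton $H$ keeps the states in which $v_1+\dots+v_m-v_n$ has a residue in $\{0,\dots,B\}$. The specification $K=\mathcal L_m(H)$ thus forbids overflow and underflow.

Every event is observable and controllable by its own supervisor. Only the $b_r$ are enforceable. They are never possible together with $tick$, so admissible supervisors never prevent a $tick$.

Fix integers $N_1,\dots,N_m\ge1$ with maximum $N_{\max}$. We use two assumptions on the network, one for each bound.

- **(A1)** Every channel leaving machine $i$ has delay bound at least $N_i$. The topology, the losses and the channels leaving the robot are arbitrary.
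- **(A2)** For each machine $i$, a lossless channel with delay bound at most $N_i$ reports $a_i$ to the robot.

Put
$$\Lambda=\frac{\big(\sum_jN_j^{1/4}\big)^4}{B^3},\qquad \beta_i=\frac{B\,N_i^{1/4}}{\sum_jN_j^{1/4}}.$$
Then
$$\sum_i\beta_i=B,\qquad \frac{N_i}{\beta_i^3}=\frac{\Lambda\beta_i}{B},\qquad \sum_i\frac{N_i}{\beta_i^3}=\Lambda,\qquad \beta_i\ge\frac{B\,N_i}{mN_{\max}}.\tag{2}$$

### B. Measuring permissiveness

A *pattern* of length $T$ is a binary $m\times T$ array $x$ with rows $x_1,\dots,x_m$. For a binary word $y$, let $h(y,s)$ be the number of ones among its first $s$ letters, with $h(y,s)=0$ for $s\le0$.

Let $M\subseteq K$ be achievable. Given a pattern of production requests, run each slot as follows.

1. The robot executes the $b_r$ with the largest $r$ that keeps the string in $\overline M$. If there is none, the line halts.
2. In the order $i=1,\dots,m$, each requested machine executes $a_i$ if this keeps the string in $\overline M$. Otherwise its request is *refused*.
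3. The $tick$ occurs.

Any other fixed rule for choosing from the set of permitted $b_r$ gives the same results.

Let $X_T$ be the set of patterns of length $T$ that run without a refusal or halt. It is also the set of patterns that can be produced in $T$ complete slots.

**Definition 2.** The *entropy loss* and the *lost production* of $M$ are
$$\lambda(M)=\liminf_{T\to\infty}\frac1T\ln\frac{2^{mT}}{|X_T|},\qquad \ell(M)=\liminf_{T\to\infty}\Big(\frac m2-\frac{\Pi_T}{T}\Big),$$
where $\Pi_T$ is the expected number of parts produced under a uniformly random request pattern of length $T$.

For $B\ge m$, the specification $K$ itself accommodates all $2^{mT}$ patterns. So $\lambda(M)$ measures the behavior lost in passing from $K$ to $M$. It is also the decay rate of the probability that random requests run without intervention. Randomness is used only for measurement: $M\subseteq K$ guarantees safety in every run.

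### C. Structure of achievable languages

Two words $y,y'$ of length $T$ are *$N$-adjacent* if
$$h(y,s-N)\le h(y',s)\quad\text{and}\quad h(y',s-N)\le h(y,s)\qquad\text{for all }s\le T.$$
This holds in particular if they have equally many ones and corresponding ones are at most $N$ positions apart. Two patterns are *adjacent* if their $i$th rows are $N_i$-adjacent for every $i$. A *component* of $X_T$ is a connected component of the adjacency graph restricted to $X_T$.

**Proposition 1.** Assume (A1), and let $M\subseteq K$ be achievable. Every component $C$ of $X_T$ is a product $C_1\times\dots\times C_m$ of sets of words. For every $s\le T$, the widths
$$\mathrm{wd}_i(C,s)=\max_{y\in C_i}h(y,s)-\min_{y\in C_i}h(y,s)$$
satisfy $\sum_i\mathrm{wd}_i(C,s)\le B$.

*Proof.* See Appendix A.

## IV. The Price of Exact Control

Below, $\kappa_0,\kappa_1,\kappa_2$ are positive absolute constants.

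### A. Lower bound

**Theorem 1.** Assume (A1) and $B\ge mN_{\max}$. Every achievable $M\subseteq K$ satisfies
$$\lambda(M)\ge\kappa_1\Lambda\qquad\text{and}\qquad\ell(M)\ge\kappa_1\Lambda .$$

*Proof.* See Appendix B.

The exponent has a simple explanation. The middle of a random word of length about $D^2$ can be slid by about $D$ positions without making the word atypical. If components have width below $D$, each such slide must be interrupted by $N$ forbidden positions. This costs about $N/D$ in every $D^2$ slots.

### B. Matching supervisors

The supervisors forbid only two particular parts during each guard interval. Machine $i$ is given the share $\beta_i$ of the buffer. We describe the rules for one machine, omit its index, and write $h(t)$ for the number of parts it has produced by time $t$.

Let $D=8^J$ be the largest power of $8$ with $6D\le\beta$. Our assumption on $B$ will ensure $D\ge8N$. For $0\le j\le J$, put
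$$\tau_j=D^2/8^j,\qquad \rho_j=2D-D/2^j .$$
A *check* is a positive multiple $t$ of $D$. Its *level* is the least $j$ such that $\tau_j$ divides $t$. Its *window* consists of slots $t-N+1,\dots,t$.

The machine's supervisor and the robot's supervisor each keep a copy of an integer register $c$. Its initial value $c_0\in\{1-D,\dots,0\}$ is fixed in Appendix C. A check $t$ of level $j$ has the two thresholds
$$k^\pm=c+t/2\pm\rho_j,$$
computed from the value of $c$ before that check.

- **Gate rule.** During the window, the machine is disabled whenever its next part would be its $k^-$th or its $k^+$th. At all other times it is enabled.
- **Update rule.** At time $t$, the register increases by $2D$ if $h(t)\ge k^+$ and decreases by $2D$ if $h(t)<k^-$. The robot's supervisor uses the number of reports received in place of $h(t)$.
- **Service rule.** At every time $t$, the robot's supervisor forms the estimate $E(t)=c+s/2-2D$, where $s=D\lfloor t/D\rfloor$. It also keeps a counter $f$ of parts removed on behalf of the machine. In slot $t+1$, the only removal it enables is $b_r$, where $r$ is the number of machines with $f<E(t)$. These $r$ counters increase by one when $b_r$ occurs.

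Frequent checks have wider thresholds than rare ones. They guarantee safety for unusual patterns, and a typical pattern seldom reaches them.

**Theorem 2.** Assume (A2) and $B\ge\kappa_0mN_{\max}$. For suitable initial registers, these supervisors use $O(\log B)$ bits per machine and achieve a regular language $M\subseteq K$ with
$$\lambda(M)\le\kappa_2\Lambda .$$
If $B/m$ also exceeds a threshold that depends only on $N_{\max}$, then $\ell(M)\le\kappa_2N_{\max}\Lambda$. Both bounds hold with $\limsup$ in Definition 2.

*Proof.* See Appendix C.

### C. Application

Assume (A1) and (A2) with all $N_i=N$. Suppose that each machine may lose entropy $\varepsilon$ per slot on average. As $\varepsilon\to0$, Theorems 1 and 2 show that the smallest sufficient buffer has size
$$B=\Theta\big(m\,(N/\varepsilon)^{1/3}\big).$$
Silencing each machine for $N$ slots in every period of about $B/m$ slots would require $B$ of order $mN/\varepsilon$. Instantaneous feedback from the robot, or channels between the machines that obey (A1), can save only a constant factor.

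The next proposition identifies the features of [4] that cause the loss.

**Proposition 2.** Assume (A2) and $B\ge3\sum_iN_i$.

1. If (1) is not required, there are admissible nonblocking supervisors that keep the plant in $\mathcal L(H)$ and never disable a machine.
2. If a report of $a_i$ from slot $t$ also carries the parity of $\lceil t/N_i\rceil$, there are such supervisors that satisfy (1) for some $M\subseteq K$.

*Proof.* See Appendix D.

## V. Conclusion

For a buffered production line with a sufficiently large buffer, we have determined the entropy that exact distributed control must lose. The bounds match up to absolute constants in the buffer size, the number of machines and all delay bounds. The constants are far apart, and we have not optimized them. For lost production, our bounds differ by a factor of order $N_{\max}$, and the correct dependence on the delays remains open.

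## Appendix

### A. Proof of Proposition 1

Let $\gamma$ satisfy (1). For $x\in X_T$, let $\mathrm{str}(x)$ be the plant string of its run, and put
$$R(x)=\{r:\mathrm{str}(x)\,b_r\in\overline M\},\qquad I(x)=\{i:\mathrm{str}(x)\,a_i\in\overline M\}.$$
By (1), these sets describe the enabled removals and machines after *every* lift of $\mathrm{str}(x)$.

Extend a lift by one slot, postponing all deliveries until just before the $tick$. Then supervisor $i$ sees nothing new before its machine's turn. Hence, if $R(x)\ne\emptyset$, the extensions of $x$ in $X_{T+1}$ are obtained by appending exactly the columns supported in $I(x)$. If $R(x)=\emptyset$, there are no extensions.

Let $x,x'\in X_T$ be adjacent, and suppose that their runs have the same sequence of robot events. Lift both runs without losses, making all deliveries just before a $tick$ and in a fixed order of channels:

- Deliver each report of the robot in the slot of its creation.
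- On each channel that reports $a_i$, let the total number of deliveries by time $s$ be $\min\{h(x_i,s),h(x_i',s)\}$.

Adjacency and (A1) make this schedule legal for both runs. The robot's supervisor has the same observation in the two lifts, and so does supervisor $i$ if $x_i=x_i'$. Therefore
$$R(x)=R(x'),\qquad x_i=x_i'\ \Longrightarrow\ \big(i\in I(x)\iff i\in I(x')\big).\tag{3}$$

We show by induction on $T$ that every component is a product of connected sets and has a single sequence of robot events. The case $T=0$ is trivial.

Let $C=\prod_iC_i$ be a component of $X_T$. By (3), $R$ is constant on $C$. Each slice $\{x_i\}\times\prod_{j\ne i}C_j$ is connected, so within $C$ the condition $i\in I(x)$ depends only on $x_i$. The extensions of the patterns in $C$ therefore form a product set, possibly empty, with a single sequence of robot events.

Adjacent patterns have adjacent prefixes. So every component of $X_{T+1}$ is a component of one of these product sets. Adjacency is reflexive and defined row by row, so such a component is a product of components of the factors. This completes the induction.

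On a component, the number of parts removed by time $s$ is constant and the buffer content lies in $[0,B]$. Hence $\sum_ih(x_i,s)$ varies by at most $B$. The rows can be chosen independently, so the widths sum to at most $B$. ∎

### B. Proof of Theorem 1

**Lemma 1.** There is an absolute constant $p\in(0,1/2]$ with the following property. Let $D\ge1$ be an integer, and put
$$W=8D,\qquad L=4W^2+W+1,\qquad P=2W^2+W+1.$$
There is a random sequence $y_0,\dots,y_{W-1}\in\{0,1\}^L$ such that:

- (a) all $y_z$ have equally many ones, and corresponding ones of $y_z$ and $y_{z'}$ are at most $|z-z'|$ positions apart;
- (b) if $|z-z'|\ge W/2$, then $|h(y_z,P)-h(y_{z'},P)|\ge D$;
- (c) if $z$ is uniform and independent of the sequence, then $\Pr[y_z=y]\le2^{-L}/p$ for every word $y$.

*Proof.* Take a uniformly random word of length $d$ with $k$ ones, and insert a zero at one of the $d+1$ positions, chosen uniformly. The result is uniform among words of length $d+1$ with $k$ ones, because each such word arises in $d+1-k$ ways.

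Put $k=W^2$, and choose $k'$ uniformly from $\{k,\dots,k+W-1\}$. Given $k'$, make the following choices independently.

- Choose $u_0$ uniformly among words of length $2k$ with $k$ ones. Obtain $u_{z+1}$ from $u_z$ by a random insertion of a zero.
- Choose $u'_{W-1}$ uniformly among words of length $2k-W+1$ with $k'$ ones. Obtain $u'_{z-1}$ from $u'_z$ by a random insertion of a zero.
- Choose $v$ uniformly from the set $V$ of words of length $W$ with at least $D$ ones in each quarter. A quarter has length $2D$, so $|V|\ge2^W/16$.

Let $y_z=u_z\,1\,v\,u'_z$.

From $y_z$ to $y_{z+1}$, one zero is inserted and a later zero is deleted. Each one therefore stays in place or moves one position to the right. This proves (a).

The count $h(y_z,P)$ equals $k+1+h(v,W-z)$. Every factor of $v$ of length at least $W/2$ contains a whole quarter. This proves (b).

The word $y_z$ determines $z$ through the position of its $(k+1)$th one. It then also determines $u_z$, $v$, $u'_z$ and $k'$. So each possible value has probability
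$$\left[W^2\,|V|\binom{2k+z}{k}\binom{2k-z}{k'}\right]^{-1}.$$
Both binomial coefficients have the form $\binom de$ with $W^2\le d\le3W^2$ and $|e-d/2|\le3W/2$. By Stirling's formula, each is at least $a2^d/W$ for an absolute constant $a>0$. The probability is thus at most $32a^{-2}2^{-L}$, which proves (c). ∎

*Step 1: Scales.* Let $\alpha=40/p$ and $D_i=\lceil\alpha\beta_i\rceil$, and define $W_i,L_i,P_i$ as in Lemma 1. By (2), $W_i\ge\beta_i\ge N_i$. Put
$$\omega_i=\frac{N_i}{3W_i},\qquad g_i=\frac{\omega_i}{L_i},\qquad g=\sum_ig_i,\qquad\delta=\frac1{15(16\alpha)^3}.$$
We have $8\alpha\beta_i\le W_i\le16\alpha\beta_i$ and $4W_i^2\le L_i\le5W_i^2$. With (2), this gives $\delta\Lambda\beta_i/B\le g_i\le10\delta\Lambda\beta_i/B$. Hence
$$g\ge\delta\Lambda,\qquad g_i\le10g\beta_i/B.\tag{4}$$

*Step 2: Blocks.* Fix $T$. Given offsets $o_i\in\{0,\dots,L_i-1\}$, skip the first $o_i$ positions of row $i$ and cut the rest into as many complete *blocks* of length $L_i$ as possible. Each block of row $i$ has weight $\omega_i$. Row $i$ has at least $T/L_i-2$ blocks, so the total weight is at least $gT-m$.

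The *probe time* of a block in row $i$ is the slot of its $P_i$th letter. The block is *wide* for a component $C$ if $\mathrm{wd}_i(C,s)\ge D_i$ at its probe time $s$. Otherwise it is *narrow*.

Fix $C$ and a time $s$. By Proposition 1, the rows with $\mathrm{wd}_i(C,s)\ge D_i$ have $\sum\beta_i\le B/\alpha$. By (4), they have $\sum g_i\le10g/\alpha=pg/4$.

For uniformly random offsets, $s$ is a probe time of row $i$ with probability at most $1/L_i$. The expected weight of the wide blocks is therefore at most $pgT/4$. Call an offset vector $o$ *good* for $C$ if this weight is at most $pgT/4$. Every component has a good offset vector. Let $X^o$ be the union of the components for which $o$ is good.

*Step 3: Packing.* Fix $o$. By Lemma 1(c), a uniformly random pattern can be generated as follows. Each block independently becomes a *slider* with probability $p$. A slider is filled with $y_z$, using its own copy of the sequence in Lemma 1 and its own uniform index $z$. Any other block is filled with $y$ with probability $(2^{-L}-p\Pr[y_z=y])/(1-p)$. Letters outside the blocks are fair bits.

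Condition on the set $\mathcal S$ of sliders and on everything else except their indices. For $j\in\mathcal S$, write $W_j,N_j,\omega_j$ for the parameters of its row. The pattern is now a function $x(z)$ of a uniform point $z\in\prod_{j\in\mathcal S}\{0,\dots,W_j-1\}$. For each component $C\subseteq X^o$, let
$$Z_C=\{z:x(z)\in C\},\qquad Z_C^+=Z_C+\prod_{j\in\mathcal S}\{0,\dots,N_j\}.$$

If $|z_j-z_j'|\le N_j$ for all $j$, then $x(z)$ and $x(z')$ are adjacent by Lemma 1(a). The sets $Z_C^+$ are therefore pairwise disjoint, and
$$\sum_C|Z_C^+|\le\prod_{j\in\mathcal S}(W_j+N_j).\tag{5}$$

Every block has a fixed number of ones, so the count in the row of slider $j$ at its probe time depends only on $z_j$. If $j$ is narrow for $C$, Lemma 1(b) shows that $z_j$ takes at most $W_j/2$ values on $Z_C$.

Build $Z_C^+$ from $Z_C$ one coordinate at a time. When coordinate $j$ is treated, each nonempty line in that direction gains at least $N_j$ points. Before this step it has at most $W_j$ points, and at most $W_j/2$ if $j$ is narrow. Thus
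$$|Z_C^+|\ge|Z_C|\prod_{j\in\mathcal S}\frac{W_j+N_j}{W_j}\prod_{j\in\mathcal S\text{ narrow}}\frac{W_j+2N_j}{W_j+N_j}.$$
Each factor in the last product has logarithm at least $N_j/(W_j+2N_j)\ge\omega_j$. Since $o$ is good for $C$, that product is at least $\exp(\sum_{j\in\mathcal S}\omega_j-pgT/4)$. By (5), the conditional probability of $X^o$ is at most
$$\exp\Big(pgT/4-\sum_{j\in\mathcal S}\omega_j\Big).$$

Now average over $\mathcal S$. Since $1-e^{-\omega}\ge\omega/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_{j\in\mathcal S}\omega_j\Big)=\prod_{\text{blocks }j}\big(1-p(1-e^{-\omega_j})\big)\le e^{-p(gT-m)/2}.$$
Summing over the offset vectors and using (4), we obtain
$$|X_T|\le e^m\Big(\prod_iL_i\Big)\,2^{mT}e^{-p\delta\Lambda T/4}.\tag{6}$$
Hence $\lambda(M)\ge p\delta\Lambda/4$.

*Step 4: Lost production.* Under random requests, let $Y$ be the pattern produced in the first $T$ slots, which is shorter if the line halts. By Appendix A, given the pattern $x$ so far, the next column (if any) is uniform among the columns supported in $I(x)$. It has entropy $|I(x)|\ln2$ and contains $|I(x)|/2$ ones on average. By the chain rule, $Y$ has entropy $2\Pi_T\ln2$.

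The variable $Y$ takes values in $X_0\cup\dots\cup X_T$. By (2), $\Lambda\le m$, so the right side of (6) increases with $T$. Therefore
$$2\Pi_T\ln2\le T(m\ln2-p\delta\Lambda/4)+O(\log T).$$
This gives $\ell(M)\ge p\delta\Lambda/(8\ln2)$. The theorem follows with $\kappa_1=p\delta/8$. ∎

### C. Proof of Theorem 2

Put
$$\pi_0=1,\qquad\pi_j=2e^{-2^j/16}\quad(j\ge1),\qquad A=\sum_{j\ge0}8^j\pi_j<\infty,$$
and take $\kappa_0=48^2A$. For each machine, (2) gives $D>\beta/48\ge48AN$. In particular, $\epsilon:=6AN/D\le1/8$.

*Step 1: Exactness.* At a check $t$, the gate rule gives
$$h(t-N)\ge k^\pm\iff h(t)\ge k^\pm.\tag{7}$$
The number of reports received by time $t$ lies between $h(t-N)$ and $h(t)$. By induction, the two copies of $c$ always agree and depend only on the plant string. The same is then true of all commands.

Every slot that has begun can be completed, and completing it leads to a marked state. So (1) holds with $M$ the set of marked plant strings of the closed loop.

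*Step 2: Safety.* We claim that, after the update at a check $t$ of level $j$,
$$c+t/2-\rho\le h(t-N)\le h(t)\le c+t/2+\rho\tag{8}$$
holds with $\rho=\rho_j$, and with $\rho=\rho_0=D$ if $c$ has just changed. It also holds at time $0$ with $\rho=\rho_0$.

Assume (8) at time $t-D$. Before the update at $t$, both $h(t-N)$ and $h(t)$ are then within $5D/2$ of $c+t/2$. By (7), one of three cases occurs.

- Both lie in $[k^-,k^+)$, and $c$ is unchanged.
- Both lie in $c+t/2+[D,5D/2]$, and $c$ increases by $2D$.
- Both lie in $c+t/2+[-5D/2,-D]$, and $c$ decreases by $2D$.

The claim follows in each case. It implies that, at all times $t$,
$$h(t)-\Delta\le E(t)\le h(t),\tag{9}$$
with $\Delta=5D$.

Any integer estimate satisfying (9) makes the service rule maintain
$$0\le h-f\le\Delta+2.\tag{10}$$
Indeed, $f$ increases only when $f<E(t)\le h(t)$. Over a slot in which $f$ increases, $h-f$ does not grow. At the end of any other slot, $h-f\le\Delta+1$. Within a slot, $h-f$ exceeds its initial value by at most one.

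The buffer content therefore lies between $0$ and $\sum_i(5D_i+2)\le B$, and $M\subseteq K$.

The supervisors need to store only the current command, the time modulo $D^2$, and the differences between $E$ and each of $h$, $f$ and the number of reports received. These differences are $O(D)$. This gives the memory bound and shows that $M$ is regular.

*Step 3: Refusals need large fluctuations.* Let $w(s)$ be the number of requests to the machine up to time $s$, minus $s/2$. A check is *active* if a request is refused in its window. If the refused part has number $k\in\{k^-,k^+\}$, then
$$h(t)=k-1,\qquad k-N\le h(t-N)\le k-1.$$
Since $c\equiv c_0\pmod D$, we obtain the following fact.

> (∗) If $t$ is active, then $h(t-N)-c_0$ belongs to a set of at most $2N$ residues modulo $D$ that depends only on $t$.

Call every check of level $0$ *exposed*. Call a check $t$ of level $j\ge1$ exposed if two values of $w$ on $[\max(0,t-\tau_{j-1}),t]$ differ by at least $D/2^j$. This property depends only on the requests.

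We show that every active check $t$ of level $j\ge1$ is exposed. Let $s<t$ be the latest time that is $0$, a check of level below $j$, or a check at which $c$ changed. Then $t-s\le7\tau_j$, so $s-N\ge t-\tau_{j-1}$. The register is constant from $s$ until the update at $t$, and (8) holds at $s$ with $\rho=\rho_{j-1}$. Note that $\rho_j-\rho_{j-1}=D/2^j$.

Suppose that part $k^+$ is refused. At least $k^+-h(s)$ requests occur in slots $s+1,\dots,t$. By (8), $w(t)-w(s)\ge D/2^j$.

Suppose instead that part $k^-$ is refused, so $h(t-N)<c+t/2-\rho_j$. There are two cases.

- If $s>0$ and no check in $[s,t)$ is active, nothing is refused in slots $s-N+1,\dots,t-N$. By (8), $w(t-N)-w(s-N)<-D/2^j$.
- Otherwise, let $s'$ be the last active check in $[s,t)$, or $0$ if there is none. Then $h(s')\ge c+s'/2$. At time $0$, this follows from $c_0\le0$. At an active check, either $h(s')$ is one below the upper threshold and the register was unchanged, or it is one below the lower threshold and the register decreased by $2D$. In the latter case we use that all radii are at most $2D-1$. Nothing is refused in slots $s'+1,\dots,t-N$, so $w(t-N)-w(s')<N/2-\rho_j\le-D$.

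In every case, $t$ is exposed.

*Step 4: Probability estimates.* Let $S_d$ be the sum of the first $d$ of a sequence of independent fair bits. We use Hoeffding's maximal inequality [13],
$$\Pr\Big[\max_{e\le d}|S_e-e/2|\ge a\Big]\le2e^{-2a^2/d}.$$
With $d=\tau_{j-1}$ and $a=D/2^{j+1}$, it shows that a check of level $j$ is exposed with probability at most $\pi_j$.

We also use that, for every residue $e$,
$$\Pr[S_d\equiv e\!\!\pmod D]\le1/D+2/\sqrt d.\tag{11}$$
To see this, bound the term of the residue class nearest to the mode on each side by $1/\sqrt d$. By unimodality, each other term is at most the average of the $D$ consecutive binomial probabilities that start at it and run toward the mode. These ranges are disjoint.

Call an active check $t\ge2D^2$ *fresh* if no check in $(t-2D^2,t)$ is active. For a fresh check, $h(t-N)$ equals $h(t-2D^2)$ plus the number of requests in slots $t-2D^2+1,\dots,t-N$.

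Condition on the requests up to time $t-2D^2$ and on those in the last $D^2$ slots up to $t$. The latter decide whether $t$ is exposed. Apply (∗) and (11) to the remaining $D^2$ requests, and then average over the last $D^2$. For a check of level $j$, this gives
$$\Pr\big[t\text{ is fresh}\mid\text{requests up to time }t-2D^2\big]\le6N\pi_j/D.\tag{12}$$
Any $D^2$ consecutive slots contain at most $8^j$ checks of level $j$. So the bounds (12) for these checks sum to at most $\epsilon$.

*Step 5: Entropy loss.* Let $q_e$ be the probability of no refusal in the first $eD^2$ slots.

First choose $c_0$ uniformly from its $D$ possible values. If $t$ is the first active check, then $h(t-N)$ is the number of requests up to time $t-N$. By (∗) and Step 3, a check of level $j$ is the first active one with probability at most $2N\pi_j/D$. Summing over $t\le2D^2$, we find a value of $c_0$ with $q_2\ge1-2\epsilon$. Fix this value.

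For $e\ge3$, (12) gives $q_{e-1}-q_e\le\epsilon q_{e-3}$. An induction like that in the Lovász local lemma now gives $q_e\ge(1-2\epsilon)q_{e-1}$ for all $e\ge1$. The cases $e=1,2$ follow from the choice of $c_0$. For $e\ge3$, the induction hypothesis yields $q_{e-3}\le(1-2\epsilon)^{-2}q_{e-1}\le2q_{e-1}$, which suffices.

Thus $q_e\ge\exp(-4\epsilon e)$. Refusals at different machines are independent, so by (2),
$$\limsup_{T\to\infty}\frac1T\ln\frac{2^{mT}}{|X_T|}\le\sum_i\frac{24AN_i}{D_i^3}\le24\cdot48^3A\,\Lambda .$$
Take $\kappa_2=24\cdot48^3A$.

*Step 6: Lost production.* Condition on any history up to an active check $s$. For $t$ to be the next active check, (∗) requires the number of requests in slots $s+1,\dots,t-N$ to lie in at most $2N$ given residue classes. There are at least $D/2$ such slots. By (11), the probability is at most $\eta=8N/\sqrt D$.

For all but at most eight later checks of each level $j$, exposure depends only on requests after $s$. For these checks the probability is also at most $\pi_j$. Hence the probability of another active check before $s+2D^2$ is at most
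$$8(J+1)\eta+2\sum_{j\ge0}8^j\min(\eta,\pi_j).$$
For $N\le N_{\max}$, this tends to $0$ as $D\to\infty$, by dominated convergence. By (2), it is at most $1/2$ once $B/m$ exceeds a threshold depending only on $N_{\max}$.

Let $U$ count the active checks up to time $T$. Each one occurs before time $2D^2$, is fresh, or follows the previous active check by less than $2D^2$ slots. Therefore
$$\mathbb EU\le2D+\epsilon\lceil T/D^2\rceil+\tfrac12\mathbb EU.$$
Each active check refuses at most $N$ requests, and the line never halts. The upper limit of the lost production per slot is thus at most
$$\sum_i\frac{12AN_i^2}{D_i^3}\le\kappa_2N_{\max}\Lambda.\qquad∎$$

### D. Proof of Proposition 2

Leave all machines enabled, and use the service rule with a different estimate.

For 1), let $E(t)$ be the number of reports received by time $t$. Then (9) holds with $\Delta=N$.

For 2), divide time into frames of $N$ slots. A report arrives in the frame of its creation or in the next one, so its parity bit identifies its frame of creation. At time $t$, the robot's supervisor can therefore compute
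$$E(t)=h\big((\lfloor t/N\rfloor-1)N\big).$$
This estimate depends only on the plant string, which gives (1). It satisfies (9) with $\Delta=2N-1$.

In both cases $\Delta+2\le3N$, so (10) gives safety. Every slot can be completed, so the closed loop is nonblocking. ∎
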